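# Which motifs reveal weak geometry in a single network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent geometry changes how often small subgraphs occur in a network, so subgraph counts are natural candidates for detecting it. Michielan and Stegehuis ranked these statistics by their expected size in geometric scale-free random graphs. We ask which counts differ polynomially from their non-geometric counterparts in a single sampled network. Among ordinary subgraph counts, we prove that the triangle is optimal: at every temperature and degree exponent $\tau\in(2,3)$, if triangles fail then every subgraph fails. In particular, the reported advantage of the "mountains" subgraphs is caused by rare events. Induced subgraph counts behave very differently. They detect geometry at every finite temperature $T$ without using degree information, and the smallest induced motif that does so has $\Theta(T^2)$ vertices as $T\to\infty$.

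## I. Introduction

Many network models place vertices in a hidden space and favor short edges [2, 3]. The temperature $T$ controls the strength of this preference, and the geometry is called weak when $T>1$. Since the positions are rarely observed, one would like to recognize geometry from the edges alone. The simplest approach is to count a small subgraph and compare the result with a non-geometric benchmark such as the Chung–Lu model [4].

Power-law degrees make this comparison delicate, because hubs create many subgraphs without any help from geometry. At low temperature, triangle counts have the same order in both models when the degree exponent satisfies $\tau<7/3$ [5, 6]. Variational descriptions of general subgraph counts were developed for non-geometric graphs in [7, 8], and for low-temperature geometric graphs in [9].

Michielan and Stegehuis [1] extended this approach to weak geometry. Their optimization selects the mountains subgraphs, which consist of triangles sharing one edge. They conclude that these detect strong geometry for all $\tau>2$, and weak geometry down to $1/T=1/(\tau-1)$. For higher temperatures they use cliques with restricted degrees, and they suggest induced subgraphs as a direction for further work.

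That optimization maximizes an expectation. For the mountains subgraph, its optimizer places two vertices of weight $n^{1/(\tau-1)}$ at a vanishing distance from each other. A network contains only $O_{\mathbb P}(1)$ vertices of this weight, so with high probability (w.h.p.) it contains no such pair. We therefore ask: *which motifs reveal geometry in the one network that is observed?* As in [1], a motif reveals geometry when its counts in the two models differ by a power of $n$.

We make three contributions.

1. We determine the exponent, in probability, of every ordinary and induced subgraph count at every temperature. No uniqueness assumption on an optimizer is needed.
2. We prove that no subgraph gains more from geometry, per vertex, than the triangle. Consequently, some ordinary subgraph count reveals geometry if and only if $\max(T,1)<3(\tau-1)/4$. This replaces the limit proposed in [1].
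3. We construct a connected induced motif on $4T^2+O(T)$ vertices that reveals geometry at temperature $T$. We also prove that every induced motif on at most $(3-\tau)T^2/72$ vertices fails.

The first step combines the profiles of [1, 9] with the classical principle that a graph can appear only if all its subgraphs do [10]. The triangle threshold itself appears in [1, 5, 6]. What is new is that it is the threshold for all subgraphs. Induced counts were used earlier to distinguish two non-geometric models [11]. For signed counts in block models, comparison inequalities in a similar spirit are proved in [12].

*Organization of the paper.* Section II defines the models, and Section III gives the optimization problem for a single sample. Section IV treats ordinary subgraphs and Section V treats induced subgraphs. Section VI concludes. The probabilistic estimates are in Appendix A.

## II. Model

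Fix $\tau\in(2,3)$, a dimension $d\ge1$ and a temperature $T\in(0,\infty)$. Write
$$
\sigma=\tau-1\in(1,2),\qquad \varepsilon=1-\frac\sigma2\in\Big(0,\frac12\Big),\qquad \gamma=\min(1,1/T),\qquad \kappa=\max(1,1/T).
$$
Each vertex $v\in[n]$ has a weight $w_v$ and a position $x_v$, all independent. The weights satisfy $\mathbb P(w_v>t)=t^{-\sigma}$ for $t\ge1$ and have mean $\mu$. The positions are uniform on the unit $d$-dimensional torus with the maximum norm. Given these variables, edges are present independently with probabilities
$$
p_{uv}=\min(1,z_{uv}),\qquad z_{uv}=\left(\frac{w_uw_v}{\mu n\|x_u-x_v\|^{d\gamma}}\right)^{\kappa}. \tag{1}
$$
This is the geometric inhomogeneous random graph (GIRG) of [1, 2], in both temperature regimes. The Chung–Lu model is (1) with $\gamma=0$ and $\kappa=1$.

Let $H=(V,E)$ be a fixed graph on $k$ vertices, and let $E(S)$ be its set of edges inside $S\subseteq V$. We write $N(H)$ for the number of injections $V\to[n]$ that map edges to edges. We write $N^{\rm ind}(H)$ for the number that also map non-edges to non-edges. Finally, $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

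## III. Motif optimization for a single sample

A *profile* $(\alpha,b)$ describes the copies of $H$ in which vertex $i$ has weight about $n^{\alpha_i}$, and $i$ and $j$ are at distance about $n^{-b_{ij}/d}$. We require $\alpha_i\ge0$, $b_{ij}=b_{ji}\ge0$, and
$$
b_{ij}\ge\min(b_{il},b_{lj})\quad\text{for distinct } i,j,l.
$$
In the notation of [1], $b_{ij}=-d\beta_{ij}$.

For $t\ge0$, the relation "$i=j$ or $b_{ij}>t$" is an equivalence relation on $V$. Let $\mathcal P_t$ be its set of classes. The cost of placing the vertices of $S$ is
$$
c_S(b)=\int_0^\infty\sum_{C\in\mathcal P_t}(|C\cap S|-1)_+\,dt=\sum_{j\in S}\ \max_{i\in S,\ i<j}b_{ij}, \tag{2}
$$
where an empty maximum is zero. The second equality holds for every ordering of $S$. Indeed, the maximum exceeds $t$ exactly when $j$ is not the first vertex of $S$ in its class.

The expected number of copies of $H[S]$ with this profile has exponent
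$$
F_S(\alpha,b)=\sum_{i\in S}(1-\sigma\alpha_i)-c_S(b)-\kappa\sum_{ij\in E(S)}(1-\alpha_i-\alpha_j-\gamma b_{ij})_+ . \tag{3}
$$
We call the last sum the edge penalty.

The program in [1] maximizes $F_V$ subject to $\alpha_i\le1/\sigma$ and $b_{ij}\le1$. We instead call a profile *feasible* if
$$
F_S(\alpha,b)\ge0\quad\text{for every nonempty }S\subseteq V. \tag{4}
$$
It is *induced-feasible* if, in addition,
$$
\alpha_i+\alpha_j+\gamma b_{ij}\le1\quad\text{for every non-edge }ij. \tag{5}
$$
Condition (4) implies $\alpha_i\le1/\sigma$ and $b_{ij}\le2$, so both sets of profiles are compact. Both contain the profile $\alpha\equiv\frac12$, $b\equiv0$, for which $F_S=\varepsilon|S|$. Moving towards this profile preserves (5), and for $s\in[0,1]$ it gives
$$
F_S\big((1-s)\alpha+\tfrac s2,\ (1-s)b\big)=(1-s)F_S(\alpha,b)+s\varepsilon|S|. \tag{6}
$$

Let $g(H)$ and $g^{\rm ind}(H)$ be the maxima of $F_V$ over feasible and induced-feasible profiles. Denote their Chung–Lu versions by $g_0(H)$ and $g_0^{\rm ind}(H)$. In the Chung–Lu problems we may take $b=0$.

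**Proposition 1.** *In the GIRG,*
$$
\frac{\log N(H)}{\log n}\xrightarrow{\ \mathbb P\ }g(H),\qquad \frac{\log N^{\rm ind}(H)}{\log n}\xrightarrow{\ \mathbb P\ }g^{\rm ind}(H).
$$
*In the Chung–Lu model, the limits are $g_0(H)$ and $g_0^{\rm ind}(H)$.*

The proof is in Appendix A. We measure the distinguishing power of a motif by
$$
B(H)=g(H)-g_0(H),\qquad B^{\rm ind}(H)=g^{\rm ind}(H)-g_0^{\rm ind}(H).
$$
When the power is nonzero, comparing the count with an intermediate power of $n$ gives a test whose two error probabilities vanish. When it is zero, the counts in the two models agree up to a factor $n^{o_{\mathbb P}(1)}$.

## IV. Optimal subgraph: the triangle

**Theorem 2.** *Let $\lambda=\min\big(1,\frac4{3\gamma\sigma}\big)$. Every graph $H$ on $k$ vertices satisfies*
$$
0\le B(H)\le(1-\lambda)\big(k-g_0(H)\big)\le\frac k3\,B(K_3), \tag{7}
$$
*where*
$$
B(K_3)=\Big(\tfrac32(\tau-1)-2\max(T,1)\Big)_+ .
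$$
*Disjoint unions of triangles attain both upper bounds.*

Thus no ordinary subgraph count reveals geometry when $\tau\le7/3$, however low the temperature. The same holds for every $\tau\in(2,3)$ when $T\ge3/2$.

To prove the theorem, we pass to the dual of the Chung–Lu problem. We then show that a suitably balanced dual solution also bounds the geometric problem.

*The Chung–Lu dual.* For $y\in[0,1]^E$, define
$$
y(i)=\sum_{e\ni i}y_e,\qquad m_i(y)=\max\big(1,y(i)/\sigma\big),\qquad D(y)=\sum_{i\in V}m_i(y)-\sum_{e\in E}y_e .
$$
The function $D$ is convex, and $D(0)=k$.

**Lemma 3.** *We have $g(H)\ge g_0(H)=\min_yD(y)$.*

*Proof.* In the Chung–Lu model,
$$
F_V(\alpha,0)=\min_{y\in[0,1]^E}\Big[\sum_i\big(1+(y(i)-\sigma)\alpha_i\big)-\sum_ey_e\Big].
$$
By the minimax theorem, the maximum of this function over $\alpha\in[0,1/\sigma]^V$ equals $\min_yD(y)$. Let $\alpha$ attain this maximum. We show that it satisfies (4).

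Call an edge $ij$ deficient if $\alpha_i+\alpha_j<1$. A vertex with $\alpha_i<1/\sigma$ lies on at most one deficient edge, since otherwise raising $\alpha_i$ would increase $F_V$ at rate at least $2-\sigma>0$.

On each deficient edge, choose an endpoint with the smaller value of $\alpha$ and call it a pendant. A pendant has $\alpha_i<1/2$, so it lies on no other deficient edge. The deficient edges therefore form disjoint stars.

For a pendant $i$ with center $j$, put $\delta_i=1-\alpha_i-\alpha_j$. Then
$$
1-\sigma\alpha_i-\delta_i=\alpha_j-(\sigma-1)\alpha_i\ge0.
$$
Put $\delta_i=0$ for all other vertices. It follows that
$$
F_S\ge\sum_{i\in S}(1-\sigma\alpha_i-\delta_i)\ge0, \tag{8}
$$
and the first inequality is an equality for $S=V$. Hence $g_0(H)=\min D$.

For $T\ge1$, the profile $(\alpha,0)$ has the same values $F_S$ in the GIRG. For $T<1$, set $b_{ij}=\delta_i$ between a pendant $i$ and its center $j$. Set $b_{ii'}=\min(\delta_i,\delta_{i'})$ between pendants of the same star, and $b=0$ elsewhere. Since $\gamma=1$, the edge penalty vanishes. Listing the centers first in (2) gives $c_S\le\sum_{i\in S}\delta_i$, with equality for $S=V$. So (8) holds again, with the same value of $F_V$. In both cases $g(H)\ge g_0(H)$. ∎

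*A certificate for the geometric problem.* The next lemma is where the constraints (4) enter. They make it expensive to place two hubs close together.

**Lemma 4.** *Let $y\in[0,1]^E$ and $m_i=m_i(y)$. Suppose that every nonempty $C\subseteq V$ satisfies*
$$
\gamma\sum_{e\in E(C)}y_e\le\sum_{i\in C}m_i-\max_{i\in C}m_i . \tag{9}
$$
*Then $g(H)\le D(y)$.*

*Proof.* Take a feasible profile and put $u_i=1-\sigma\alpha_i\in[0,1]$. For every real $x$ we have $-\kappa x_+\le-y_ex$. Also,
$$
u_i+y(i)\alpha_i\le u_i+m_i(1-u_i)=m_i-(m_i-1)u_i .
$$
Substituting both bounds in (3) yields
$$
F_V\le D(y)+\gamma\sum_ey_eb_e-\Big[c_V+\sum_i(m_i-1)u_i\Big]. \tag{10}
$$
Let $S_s=\{i:m_i>s\}$, so that $S_s=V$ for $s<1$. By (4), $\sum_{i\in S_s}u_i\ge c_{S_s}$. The bracket in (10) is therefore at least
$$
\int_0^\infty c_{S_s}\,ds=\int_0^\infty\sum_{C\in\mathcal P_t}\Big(\sum_{i\in C}m_i-\max_{i\in C}m_i\Big)\,dt .
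$$
On the other hand,
$$
\gamma\sum_ey_eb_e=\int_0^\infty\sum_{C\in\mathcal P_t}\gamma\sum_{e\in E(C)}y_e\,dt .
$$
By (9), this is at most the bracket. ∎

*Balancing the dual solution.* Among the minimizers of $D$, choose $y$ with the smallest value of $\sum_ey_e^2$. Call a vertex $h$ a *hub* if $y(h)>\sigma$, and set $y_{vh}=0$ when $vh$ is not an edge.

**Lemma 5.** *Let $h$ be a hub and let $v\ne h$.*

1. *If $v$ is a hub, then $y_{vh}=0$.*
2. *If $v$ has degree at least two, then $y_{vh}\le y(v)/2$.*

*Proof.* If $y_{vh}>0$ for two hubs, decreasing $y_{vh}$ decreases $D$ at rate $2/\sigma-1>0$. This proves the first claim.

Suppose that $y_{vh}>y(v)/2$, and let $vv'$ be another edge at $v$. Then $y_{vv'}<y_{vh}\le1$. Move a small amount $\eta$ from $y_{vh}$ to $y_{vv'}$. This leaves $y(v)$ and $\sum_ey_e$ unchanged. It lowers $m_h$ by $\eta/\sigma$ and raises $m_{v'}$ by at most $\eta/\sigma$. The new vector thus still minimizes $D$, but has a smaller sum of squares, a contradiction. ∎

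*Proof of Theorem 2.* We verify (9) for the vector $\lambda y$, using
$$
\lambda\gamma\le1,\qquad\lambda\gamma\le\frac4{3\sigma}.
$$
The condition is immediate when $|C|\le2$. Let $|C|\ge3$, and let $h$ maximize $y(\cdot)$ on $C$. The right side of (9) is then $\sum_{v\in C\setminus\{h\}}m_v(\lambda y)$.

If $h$ is not a hub, then
$$
\lambda\gamma\sum_{e\in E(C)}y_e\le\frac4{3\sigma}\cdot\frac{\sigma|C|}2\le|C|-1,
$$
as required. If $h$ is a hub, we use
$$
\sum_{e\in E(C)}y_e\le\sum_{v\in C\setminus\{h\}}\frac{y(v)+y_{vh}}2 .
$$
It suffices to show that each summand, multiplied by $\lambda\gamma$, is at most $m_v(\lambda y)$. There are three cases.

- If $v$ has degree at most one, the summand is at most $1$.
- If $v$ has degree at least two and is not a hub, the summand is at most $3\sigma/4$ by Lemma 5.
- If $v$ is a hub, the summand is $y(v)/2$ by Lemma 5, and $\lambda\gamma y(v)/2\le\lambda y(v)/\sigma$.

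This proves (9). Lemma 4 and the convexity of $D$ now give
$$
g(H)\le D(\lambda y)\le\lambda g_0(H)+(1-\lambda)k .
$$
Since $g_0(H)\ge\varepsilon k$, we obtain
$$
0\le B(H)\le(1-\lambda)\big(k-g_0(H)\big)\le(1-\lambda)\frac{\sigma k}2=\frac k3\Big(\frac{3\sigma}2-\frac2\gamma\Big)_+ .
$$

It remains to show that triangles attain this bound, which is clear if $\lambda=1$. Taking $y\equiv\sigma/2$ shows that $g_0(K_3)=3\varepsilon$. If $\lambda<1$, then $1/\gamma<3/2$. The profile $\alpha\equiv0$, $b\equiv1/\gamma$ is then feasible and has $F_V=3-2/\gamma$. Thus $B(K_3)=3\sigma/2-2/\gamma$. For disjoint triangles, use the same choices on each component and put $b=0$ between components. ∎

When $1<T<3\sigma/4$, the triangle count therefore has exponent $3-2T$. This is consistent with the decay $n^{2-2T}$ of the clustering coefficient found in [13].

*The mountains subgraph.* Let $M_k$ consist of a base edge and $q=k-2$ peaks, each joined to both base vertices.

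**Proposition 6.** *For every $k\ge4$, we have $B(M_k)>0$ if and only if $\max(T,1)<2(\tau-1)/3$.*

*Proof.* Put $y=0$ on the base edge and $y=\sigma/2$ on the other edges. Then $m_i=q/2$ at the base vertices, $m_i=1$ at the peaks, and $D(y)=q(2-\sigma)$. The Chung–Lu profile with $\alpha=1/\sigma$ at the base and $\alpha=1-1/\sigma$ at the peaks attains this value. Hence $g_0(M_k)=q(2-\sigma)$.

Condition (9) holds for sets with at most one base vertex, because $\gamma\sigma<2$. For a set with both base vertices and $j$ peaks, it reads $\gamma\sigma j\le j+q/2$. Thus $B(M_k)=0$ when $\gamma\sigma\le3/2$.

For the converse, take $b\equiv t$. Give the base vertices $\alpha=(1-t/2)/\sigma$, and the peaks $\alpha=1-(1-t/2)/\sigma-\gamma t$. For small $t>0$ there is no edge penalty. The base pair has $F_S=0$, and all other nonempty sets have $F_S>0$. Finally,
$$
F_V=q(2-\sigma)+qt\,(\gamma\sigma-3/2),
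$$
which exceeds $g_0(M_k)$ when $\gamma\sigma>3/2$. ∎

Adding peaks therefore does not move the threshold, and the mountains fail strictly earlier than the triangle. For example, at $\tau=2.4$ they fail at every temperature. At $\tau=2.4$ and $1/T=0.95$, the parameters of Figure 2 in [1], Theorem 2 shows that every subgraph fails.

## V. Induced subgraphs at high temperature

The degree-based statistics of [1] count $r$-cliques with $r>2T$ among vertices of restricted degree. We show that the non-edges of a motif can impose this restriction automatically.

For $r\ge3$, construct $H_r$ from two disjoint $r$-cliques $U$ and $W$ joined by a perfect matching. Attach $r-1$ new leaves to each vertex of $U$. The resulting graph is connected and has $r(r+1)$ vertices. The leaves favor large weights on $U$, and the missing edges between $U$ and $W$ then force small weights on $W$.

**Theorem 7.** *Let $\tau\in(2,3)$ and $T\in(0,\infty)$.*

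1. *For $r=\lceil2\max(T,1)\rceil+1$, we have $B^{\rm ind}(H_r)\ge(3-\tau)/2$.*
2. *Every graph $H$ on at most $(3-\tau)T^2/72$ vertices has $B^{\rm ind}(H)=0$.*

*For fixed $\tau$, the smallest induced motif that reveals geometry therefore has $\Theta(T^2)$ vertices as $T\to\infty$.*

The gap in the first part does not shrink with the temperature. For $T\le1$, one motif on twelve vertices works for all $\tau\in(2,3)$.

Throughout this section we use the centered variables $a_i=\alpha_i-\frac12\ge-\frac12$. In these variables,
$$
F_S(a,b)=\sum_{i\in S}(\varepsilon-\sigma a_i)-c_S(b)-\kappa\sum_{ij\in E(S)}(a_i+a_j+\gamma b_{ij})_- ,
$$
and (5) reads $a_i+a_j+\gamma b_{ij}\le0$.

*A motif that succeeds: proof of part 1.* Consider first the Chung–Lu problem. Apply $-x_-\le x$ to the leaf edges and the edges inside $W$, and discard the other edge penalties. This gives
$$
F_V\le2r\varepsilon+(r-1-\sigma)\sum_{i\in U\cup W}a_i+\sum_{i\text{ leaf}}\big(\varepsilon-(\sigma-1)a_i\big). \tag{11}
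$$
Each leaf term is at most $1/2$. Summing (5) over the non-edges between $U$ and $W$ gives $(r-1)\sum_{i\in U\cup W}a_i\le0$. Since $r-1>\sigma$,
$$
g_0^{\rm ind}(H_r)\le2r\varepsilon+\tfrac12r(r-1). \tag{12}
$$

In the GIRG, put $t=\varepsilon\gamma/2$. Take $a=t$ on $U$, $a=-t$ on $W$, and $a=-\frac12$ on the leaves. Set $b=\varepsilon$ within $W$. If $T<1$, also set $b=\frac12-t$ within each star formed by a vertex of $U$ and its leaves. All other entries of $b$ are zero.

This profile satisfies (5), and the edges inside $U\cup W$ carry no penalty. Each leaf costs at most $\frac12-t$ in any $F_S$, and exactly this amount in $F_V$. The cost arises through its edge penalty when $T\ge1$, and through $c_S$ when $T<1$.

List the vertices of $U$ first in (2). The contribution of a vertex to any $F_S$ is then at least $\varepsilon-\sigma t$ on $U$, at least $\sigma t$ on $W$, and at least $\frac12+t$ on a leaf. These numbers are positive, so the profile is induced-feasible. Its value is
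$$
F_V=2r\varepsilon-(r-1)\varepsilon+r(r-1)\big(\tfrac12+t\big).
$$
This exceeds the right side of (12) by $(r-1)\,t\,(r-2/\gamma)$. Since $r-1\ge2/\gamma$, the excess is at least $2t/\gamma=\varepsilon$. ∎

*Small motifs fail: proof of part 2.* Put $L=12k/\varepsilon$. The assumption says that $T^2\ge3L$. Hence $\kappa=1$, $\gamma=1/T$ and
$$
\big(1+1/\sqrt2\big)\gamma\sqrt L\le1. \tag{13}
$$
Profiles with $b=0$ have the same values in both models, so $B^{\rm ind}(H)\ge0$. For the reverse inequality, we transform an arbitrary induced-feasible profile $(a,b)$ into one with $b=0$ and at least the same value of $F_V$.

**Step 1: remove crowded weight levels.** For each ordered pair $(i,j)$ of adjacent vertices, let $I_{ij}$ be the open interval $(a_i,-a_j)$, which may be empty. Its length is $(a_i+a_j)_-$, and $I_{ji}=-I_{ij}$.

Let $R$ be the set of points lying in more than $L$ of these intervals. This set is symmetric about zero. Write $|\cdot|$ for Lebesgue measure, and define
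$$
\phi(x)=\int_0^x\mathbf 1_{\{s\notin R\}}\,ds,\qquad a_i'=\phi(a_i).
$$
The map $\phi$ is odd, nondecreasing and $1$-Lipschitz. Thus $a_i'\ge-\frac12$, and $(a',0)$ satisfies (5). Moreover, $|a_i'-a_i|\le|R|/2$.

For an edge $e=ij$, write $I_e$ for either of its two intervals. The choice does not affect the lengths below. The old and new penalties of $e$ are
$$
\pi_e=(|I_e|-\gamma b_e)_+,\qquad \pi_e'=|I_e\setminus R|.
$$

**Step 2: the edges that are still penalized are sparse.** Let $E'=\{e:\pi_e'>0\}$. Consider a subgraph of $(V,E')$ with minimum degree $\Delta\ge1$. In this subgraph, choose a vertex $i$ with the largest $a_i$, and a neighbor $j_0$ of $i$ with the largest $a_{j_0}$. Pick $x\in I_{ij_0}\setminus R$.

For every neighbor $j$ of $i$ and every neighbor $i'$ of $j$ in the subgraph,
$$
a_{i'}\le a_i<x<-a_{j_0}\le-a_j .
$$
So $x$ lies in $I_{i'j}$ for at least $\Delta^2$ ordered pairs $(i',j)$. As $x\notin R$, we get $\Delta\le\sqrt L$.

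Deleting vertices of minimum degree one at a time shows that every nonempty set $C$ spans at most $\sqrt L(|C|-1)$ edges of $E'$. By (2),
$$
\sum_{e\in E'\cap E(S)}b_e\le\sqrt L\,c_S(b). \tag{14}
$$

Call an edge *long* if $|I_e|\ge2\gamma b_e$, and *short* otherwise. For $e\in E'$ we have $\pi_e-\pi_e'\ge|I_e\cap R|-\gamma b_e$. For $e\notin E'$ we have $\pi_e-\pi_e'=\pi_e\ge0$, and this is at least $|I_e|/2$ if $e$ is long. Together with (14) and $\sigma<2$, these bounds give
$$
F_S(a',0)-F_S(a,b)\ge-|S||R|+(1-\gamma\sqrt L)\,c_S(b)+\frac12\sum_{\substack{e\in E(S)\\ e\text{ long}}}|I_e\cap R| . \tag{15}
$$
In particular, $F_S(a',0)\ge-|S||R|$ for all $S$.

**Step 3: removing the levels increases the total.** Let $b_i^*=\max_jb_{ij}$. By (2),
$$
\sum_ib_i^*=\int_0^\infty\sum_{C\in\mathcal P_t,\ |C|\ge2}|C|\,dt\le2c_V .
$$
Let $\nu(x)$ be the number of vertices $i$ with $a_i<x<a_i+2\gamma b_i^*$. Then $\int\nu\le4\gamma c_V$.

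If $ij$ is short and $x\in I_{ij}$, then $i$ is counted by $\nu(x)$ and $j$ is counted by $\nu(-x)$. Hence $x$ lies in at most $\nu(x)\nu(-x)$ intervals of short edges. On the set $R_1=\{x:\nu(x)\nu(-x)>L/2\}$ we have $\nu(x)+\nu(-x)\ge\sqrt{2L}$, so
$$
|R_1|\le8\gamma c_V/\sqrt{2L}.
$$

Every point of $R\setminus R_1$ lies in at least $L/2$ intervals of long edges, and each edge has two intervals. Therefore
$$
\frac12\sum_{e\text{ long}}|I_e\cap R|\ge\frac L8\big(|R|-|R_1|\big)\ge\frac L8|R|-\gamma\sqrt{L/2}\;c_V .
$$
Insert this in (15) with $S=V$. Using (13) and $\varepsilon<1/2$, we obtain
$$
F_V(a',0)\ge F_V(a,b)+\Big(\frac L8-k\Big)|R|\ge F_V(a,b)+\frac{k|R|}\varepsilon . \tag{16}
$$

**Step 4: restore feasibility.** Put $s=|R|/(\varepsilon+|R|)$ and $a''=(1-s)a'$. Condition (5) is preserved, and (6) gives
$$
F_S(a'',0)\ge|S|\big(s\varepsilon-(1-s)|R|\big)=0 .
$$
So $(a'',0)$ is induced-feasible. Since $F_V(a',0)\le k$, identity (6) also shows that this step lowers $F_V$ by at most $sk\le k|R|/\varepsilon$. By (16), $F_V(a'',0)\ge F_V(a,b)$. Hence $g_0^{\rm ind}(H)\ge g^{\rm ind}(H)$. ∎

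*Smooth connection probabilities.* The results do not depend on the hard cap in (1). Replace $\min(1,z_{uv})$ by $z_{uv}/(1+z_{uv})$ in both models, as in the $\mathbb S^1$ and hyperbolic models [3, 13]. Edge probabilities change by bounded factors, so Section IV is unaffected.

A non-edge now has probability $\Theta\big(n^{-\kappa(a_i+a_j+\gamma b_{ij})_+}\big)$. For induced counts, we therefore drop (5) and subtract $\kappa(a_i+a_j+\gamma b_{ij})_+$ from $F_S$ for each non-edge inside $S$. Identity (6) remains valid, and Appendix A applies with these probabilities included as factors.

In (11), the middle term is the sum of $a_i+a_j$ over the non-edges between $U$ and $W$, multiplied by $(r-1-\sigma)/(r-1)\in[0,1]$. It is thus at most the new penalty, so (12) still holds. The geometric profile for $H_r$ pays no new penalty. Finally, Step 1 cannot increase a non-edge penalty, because $\phi$ is odd, nondecreasing and $1$-Lipschitz. Theorem 7 therefore holds with the same constants.

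## VI. Conclusion

In a single scale-free network, larger ordinary subgraphs do not extend the range in which geometry produces a polynomial gap. That range is exactly the one in which triangles produce a gap. Recording non-edges removes this limit: induced counts work at every finite temperature, and the required motif size is of order $T^2$. By comparison, the degree-restricted cliques of [1] have about $2T$ vertices.

Our negative results concern the exponents of individual counts. They do not exclude tests based on constant factors or on signed combinations of counts. It also remains open whether the minimal induced motif size is asymptotic to a constant times $T^2$, and whether that constant depends on $\tau$.

## Appendix A: Proof of Proposition 1

The argument covers both models. For a tuple $(v_i)_{i\in V}$ of distinct vertices, we abbreviate $w_{v_i}$ and $x_{v_i}$ to $w_i$ and $x_i$.

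*Upper bound.* W.h.p. all weights are at most $n$ and all distances are at least $n^{-3/d}$. Given a tuple, let $\rho_{ij}$ be the minimum, over paths from $i$ to $j$ in the complete graph on $V$, of the largest distance between consecutive points. Then $\rho$ is an ultrametric and
$$
\rho_{ij}\le\|x_i-x_j\|\le k\rho_{ij}.
$$

Fix $\delta>0$. Round $\log_nw_i$ and $-d\log_n\rho_{ij}$ down to multiples of $\delta$. This yields a profile $(\alpha,b)$ from a finite list that does not depend on $n$. It satisfies
$$
n^{\alpha_i}\le w_i\le n^{\alpha_i+\delta},\qquad n^{-b_{ij}-\delta}\le\|x_i-x_j\|^d\le k^dn^{-b_{ij}}. \tag{A1}
$$

For each profile in the list, let $Y_S$ count the copies of $H[S]$ satisfying (A1) on $S$. We bound its expectation with three estimates.

- The weight conditions have probability at most $n^{-\sigma\sum_{i\in S}\alpha_i}$.
- Placing the points one at a time and using (2), the distance conditions have probability $O(n^{-c_S})$.
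- Given these conditions, an edge $ij$ has probability $O\big(n^{-\kappa(1-\alpha_i-\alpha_j-\gamma b_{ij})_++3\kappa\delta}\big)$.

By Markov's inequality, there is a constant $A$, independent of $\delta$, such that w.h.p. $Y_S\le n^{F_S+A\delta}$ for all listed profiles and all $S$.

A profile that is realized by a copy of $H$ has $Y_S\ge1$, and hence $F_S\ge-A\delta$, for every nonempty $S$. In an induced copy, each non-edge must have $z_{ij}<1$. By (A1), this forces $\alpha_i+\alpha_j+\gamma b_{ij}\le1+\delta$ for large $n$.

By compactness, the maximum of $F_V$ under these relaxed constraints converges to $g(H)$, respectively $g^{\rm ind}(H)$, as $\delta\downarrow0$. Summing $Y_V$ over the realized profiles proves the upper bounds.

*Lower bound.* Start with an optimal profile and apply (6) with a small $s>0$. Then lower all $\alpha_i$ by a much smaller amount. This gives a profile with $F_S>0$ for every nonempty $S$, and with $F_V$ arbitrarily close to the optimum. In the induced case, (5) now holds strictly.

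Split $[n]$ into $k$ nearly equal parts indexed by $V$. Let $X$ count the copies of $H$, induced where appropriate, that have $v_i$ in part $i$ and satisfy
$$
n^{\alpha_i}\le w_i\le2n^{\alpha_i},\qquad \frac1{8k}\,n^{-b_{ij}/d}\le\|x_i-x_j\|\le k\,n^{-b_{ij}/d}. \tag{A2}
$$

We claim that the distance conditions have probability $\Theta(n^{-c_V})$. The upper bound follows as before. For the lower bound, place the points in order. For $j\ge2$, choose an earlier vertex $l$ that maximizes $b_{lj}$. Require $x_j$ to lie within distance $\frac12n^{-b_{lj}/d}$ of $x_l$, and at distance at least $\frac1{4k}n^{-b_{lj}/d}$ from every earlier point. The allowed region has volume at least $\frac12n^{-b_{lj}}$.

To check (A2), consider an earlier vertex $i\ne l$.

- If $b_{ij}<b_{lj}$, then $b_{il}=b_{ij}$. Inductively, $\|x_i-x_j\|=(1+o(1))\|x_i-x_l\|$.
- If $b_{ij}=b_{lj}$, then $b_{il}\ge b_{ij}$. The lower bound holds by construction, and the upper bound follows from the triangle inequality.

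By induction on $j$, the ratios $\|x_i-x_j\|/n^{-b_{ij}/d}$ for $i<j$ lie between $\frac1{4k}-o(1)$ and $\frac j2+o(1)$. Together with (2), this proves the claim.

Under (A2), an edge $ij$ has probability $\Theta\big(n^{-\kappa(1-\alpha_i-\alpha_j-\gamma b_{ij})_+}\big)$. In the induced case, each required non-edge has probability $1-o(1)$. Hence $\mathbb EX=\Theta(n^{F_V})$.

Indicators of disjoint tuples are independent. Suppose that two tuples agree exactly on a nonempty set $S$, and condition on the weights, positions and edges of the first. In an order that lists $S$ first, (2) shows that placing the remaining points of the second tuple has probability $O(n^{-(c_V-c_S)})$. Its remaining weights, and its pairs not contained in $S$, have not been exposed. The conditional expected number of such second copies is therefore $O(n^{F_V-F_S})$. It follows that
$$
\operatorname{Var}X=O\Big(\sum_{\emptyset\ne S\subseteq V}n^{2F_V-F_S}\Big)=o\big((\mathbb EX)^2\big).
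$$
By Chebyshev's inequality, $X\ge\frac12\mathbb EX$ w.h.p. Letting $F_V$ approach the optimum proves the lower bounds. ∎
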